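# DIMENSION-FREE GLOBAL MINIMIZATION OF I-DIVERGENCE WITH SMOOTH NON-CONVEX TERMS AND CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Baum-Eagon inequality [1] and its extensions [2,3] give Hessian-free iterations that improve a function of many probability values. In [3] Kanevsky proposed such an iteration for minimizing the I-divergence under possibly non-convex constraints, without a guarantee of reaching the minimum.

We show that a randomized iteration of similar form, with restarts, approximates the *global* minimum after a number of gradient evaluations that is independent of the number of variables. The objective is $I(x\|q)-f(x)$, where $f$ is any function whose second partial derivatives are bounded by $\beta$ on the simplex. Over the whole simplex, accuracy $\varepsilon$ is reached with probability at least $1/2$ after $C_\beta\,\varepsilon^{-(1/2+o(1))\beta^2}$ evaluations, where $o(1)\to0$ as $\beta\to\infty$. This exponent is asymptotically optimal among algorithms that access $f$ by evaluating it and its derivatives.

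With $m$ normalized smooth constraints, to be met within $\varepsilon$, the bound is $(2B/\varepsilon)^{O(B^2+m)}$. Here $B=1+\beta+\Lambda$, and we assume that some global minimizer has Lagrange multipliers of sum at most $\Lambda$.

## 1. Introduction

We study the following form of the estimation problem in [3, Section 5].

**Problem:** Let $\Delta=\{x\in\mathbb R^n: x_i\ge0,\ \sum x_i=1\}$, let $q\in\Delta$ have positive entries, and let $I(x\|q)=\sum x_i\log(x_i/q_i)$. Minimize

$$(1)\qquad \Phi(x)=I(x\|q)-f(x)\quad\text{over}\quad D=\{x\in S:\ f_j(x)\ge0,\ j=1,\dots,m\},$$

where $S\subset\Delta$ is closed and convex and $D$ is not empty. An equation counts as two inequalities, so $D$ may be a non-linear manifold. An *$\varepsilon$-solution* is a point $x\in S$ with all $f_j(x)\ge-\varepsilon$ and $\Phi(x)\le\min_D\Phi+\varepsilon$.

We call a function *$\beta$-smooth* if it is continuously differentiable near $\Delta$ and

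$$\|\nabla f(x)-\nabla f(y)\|_\infty\le\beta\|x-y\|_1\qquad(x,y\in\Delta).$$

This holds if all its second partial derivatives are bounded by $\beta$. The error of linear approximation is then at most $\beta\|x-y\|_1^2/2$. Throughout, $f$ is $\beta$-smooth, and each $f_j$ is scaled to be 1-smooth with $\|\nabla f_j\|_\infty\le1$ on $\Delta$. None of these functions is assumed convex or concave.

As in [3], $n$ is large. Global minimization of a function with bounded second derivatives on a $d$-dimensional cube takes of the order of $\varepsilon^{-d/2}$ evaluations [5], so one might expect an exponent proportional to $n$. We show that for $D=\Delta$ the place of the dimension is taken, asymptotically, by $\beta^2$.

Recent work on related iterations, such as [6,7], concerns monotonicity and convergence of the iterates. The closest global results known to us are of three kinds.

- Grid search on the simplex, analyzed through Bernstein approximation, uses $n^{O(\beta/\varepsilon)}$ points for a smooth objective [8].
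- For dense polynomial and mean-field problems, exhaustive sampling and correlation rounding take time exponential in a power of $1/\varepsilon$ [9,10].
- For quadratic problems, a fixed spectral decomposition gives polynomial bounds whose exponent counts the troublesome eigenvalues. See [11] and, for Ising models, [12].

A general $f$ has no fixed subspace that contains its non-convexity. We take from [9] the idea of guessing a sample from the optimal solution. The new point is to make this guess in batches of geometrically growing size, using the gradient at the current sample to predict the next batch. Each batch then costs a bounded amount of information, regardless of its size and of $n$.

## 2. Main Results

Below, $C$ denotes absolute constants and $C_\beta$ denotes constants that depend only on $\beta$. The vertices of $\Delta$ are $e_1,\dots,e_n$, and $[g]=\min_c\max_i|g_i-c|$. We use Pinsker's inequality $\|x-y\|_1^2\le2I(x\|y)$, and we take $0<\varepsilon<1$.

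**Projection:** For $g\in\mathbb R^n$, let $T(g)$ be the minimizer of $I(x\|q)-\langle g,x\rangle$ over $S$. If $S=\Delta$, then

$$T(g)_i=\frac{q_ie^{g_i}}{\sum_l q_le^{g_l}}.$$

In general, $T(g)$ is the I-projection of this vector on $S$. Csiszár's inequality [4, Theorem 2.2] gives, for $x=T(g)$ and every $z\in S$,

$$(2)\qquad I(z\|q)-\langle g,z\rangle\ \ge\ I(x\|q)-\langle g,x\rangle+I(z\|x).$$

Put $h_\lambda=f+\sum\lambda_jf_j$ and $\Sigma=\{\lambda\in\mathbb R^m:\lambda_j\ge0,\ \sum\lambda_j\le\Lambda\}$. We call $x^*$ *$\Lambda$-stationary* if $x^*=T(\nabla h_\lambda(x^*))$ for some $\lambda\in\Sigma$. This is the Lagrange condition with multipliers of sum at most $\Lambda$. When $m=0$, every minimizer satisfies it with $\Lambda=0$ (Lemma 2).

**Sampled iteration:** Choose $\lambda\in\Sigma$, integers $0=k_0<k_1<\dots<k_N$, and any $Y^0\in\Delta$. Put $x^0=T(\nabla h_\lambda(Y^0))$. For $t=1,\dots,N$:

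1. Draw a batch of $k_t-k_{t-1}$ indices independently from the distribution $x^{t-1}$.
2. Let $Y^t\in\Delta$ be the vector of relative frequencies of all $k_t$ indices drawn so far.
3. Put $x^t=T(\nabla h_\lambda(Y^t))$.

We call this a *run*, with output $x^N$. Similar sampling occurs in stochastic EM [13] and in stochastic fictitious play [14].

**Theorem 1:** *Let $B=1+\beta+\Lambda$. Draw $\lambda$ uniformly from $\Sigma$, and make a run with $k_t=2^{t-1}$, stopping as soon as $k_N\ge(30B^2/\varepsilon)^2$. For each $\Lambda$-stationary point $x^*$, the event*

$$(3)\qquad \|x^N-x^*\|_1\le\varepsilon,\qquad \Phi(x^N)\le\Phi(x^*)+\varepsilon$$

*has probability at least $\pi=(\varepsilon/2B)^{C(B^2+m)}$.*

*In particular, suppose that some global minimizer of (1) is $\Lambda$-stationary. Make $\lceil1/\pi\rceil$ independent runs, discard the outputs with some $f_j<-\varepsilon$, and keep the one with least $\Phi$. With probability at least $1/2$ this gives an $\varepsilon$-solution. The total number of evaluations and projections is $(2B/\varepsilon)^{O(B^2+m)}$, whatever $n$ and $q$ are.*

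A sample of fixed size can be almost as far from its distribution in $\ell_1$ as possible. The proof rests on the fact that a smooth function and its gradient barely detect this difference.

**Lemma 1:** *Let $Y$ be the frequency vector of $k$ independent indices, not necessarily identically distributed, and let $y=\mathbb EY$. For every $\beta$-smooth $f$:*

*(a) $|\mathbb Ef(Y)-f(y)|\le2\beta/k$;*

*(b) $[\mathbb E\nabla f(Y)-\nabla f(y)]\le8\beta/\sqrt k$;*

*(c) $\mathbb E\exp\big(\partial_if(Y)-\mathbb E\,\partial_if(Y)\big)\le\exp(\beta^2/2k)$ for each $i$.*

**Proof:** (a) Let the $s$-th index $i_s$ have law $z_s$. Pass from $y$ to $Y$ by replacing $z_s/k$ with $e_{i_s}/k$, one $s$ at a time. All intermediate points lie in $\Delta$. Each increment has conditional mean zero and norm at most $2/k$. It therefore changes the expectation of $f$ by at most $2\beta/k^2$.

(b) For $0\le s\le1$ put

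$$\varphi_i(s)=\mathbb Ef((1-s)Y+se_i)-f((1-s)y+se_i).$$

Part (a), applied to $x\mapsto f((1-s)x+se_i)$, gives $|\varphi_i(s)|\le2\beta/k$. Smoothness gives $|\varphi_i(s)-\varphi_i(0)-s\varphi_i'(0)|\le4\beta s^2$. Taking $s=k^{-1/2}$ we get $|\varphi_i'(0)|\le8\beta/\sqrt k$. Finally, $\varphi_i'(0)$ equals $\mathbb E\,\partial_if(Y)-\partial_if(y)$ plus a term independent of $i$.

(c) The bounded differences inequality [15] states that $\mathbb Ee^{Z-\mathbb EZ}\le e^{kc^2/8}$ if $Z$ is a function of $k$ independent variables and changing any one of them changes $Z$ by at most $c$. Here $c=2\beta/k$. ∎

**Proof of Theorem 1:** We compare the run with a guided run, which samples from $x^*$ itself.

*Step 1 (Change of measure):* Fix $\lambda$, and let $\mathbb P$ be the law of the indices in a run. Let $\mathbb Q$ be the law under which all indices are independent and batch $t$ is drawn from a prescribed distribution $z^t$. Under both laws, $Y^t$ and $x^t$ are the same functions of the indices. The chain rule gives

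$$(4)\qquad I(\mathbb Q\|\mathbb P)=\sum_{t=1}^N(k_t-k_{t-1})\,\mathbb E_{\mathbb Q}I(z^t\|x^{t-1}).$$

Restricting both laws to an event $A$ and its complement can only decrease their divergence. Hence

$$(5)\qquad \log\frac1{\mathbb P(A)}\le\frac{I(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(A)}.$$

*Step 2 (Stability of the projection):* Let $x=T(g)$ and $x'=T(g+u)$. Apply (2) to each of these points, with the other one as $z$, and add. This gives

$$I(x\|x')+I(x'\|x)\le\langle u,x'-x\rangle.$$

Jensen's inequality gives $\langle u,x'\rangle-I(x'\|x)\le\log\sum x_ie^{u_i}$. Therefore

$$(6)\qquad I(x\|x')\le\log\sum_ix_ie^{u_i}-\langle u,x\rangle\le[u]^2/2,$$

where the last inequality is Hoeffding's lemma [15].

*Step 3 (Guessing the multipliers):* Put $k=k_N$, and let $\lambda^*$ be multipliers for $x^*$. The set $\lambda^*+k^{-1/2}(\Sigma-\lambda^*)$ lies in $\Sigma$. So with probability at least $k^{-m/2}$ we have $\|\lambda-\lambda^*\|_1\le2B/\sqrt k$. Fix such a $\lambda$. The function $h_\lambda$ is $B$-smooth.

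*Step 4 (Cost of one batch):* Take $z^t=x^*$ for all $t$. For $t\ge1$ put

$$u=\nabla h_\lambda(Y^t)-\nabla h_{\lambda^*}(x^*),\qquad b=\mathbb E_{\mathbb Q}u.$$

Lemma 1(b) and Step 3 give $[b]\le10B/\sqrt{k_t}$. By (6), Jensen's inequality and Lemma 1(c),

$$(7)\qquad \mathbb E_{\mathbb Q}I(x^*\|x^t)\le\frac{B^2}{2k_t}+\log\sum_ix_i^*e^{b_i}-\langle b,x^*\rangle\le\frac{51B^2}{k_t}.$$

For $t=0$ we have $[u]\le4B$, so $I(x^*\|x^0)\le8B^2$. Thus every term of (4) is at most $51B^2$.

*Step 5 (Conclusion):* Let $A$ be the event $I(x^*\|x^N)\le102B^2/k$. By (7), $\mathbb Q(A)\ge1/2$. By (5),

$$\mathbb P(A)\ge\tfrac14e^{-102B^2N}.$$

On $A$, Pinsker's inequality gives $\|x^N-x^*\|_1\le15B/\sqrt k\le\varepsilon$. Put $g=\nabla h_\lambda(Y^N)$. By the definition of $T$ and the mean value theorem, there is a point $\xi\in\Delta$ with

$$\Phi(x^N)-\Phi(x^*)\le\langle g-\nabla f(\xi),\,x^N-x^*\rangle\le2B\cdot15B/\sqrt k\le\varepsilon.$$

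So (3) has probability at least $\frac14k^{-m/2}e^{-102B^2N}$. Both $N$ and $\log k$ are at most $C\log(2B/\varepsilon)$, which gives the bound $\pi$. If $x^*\in D$, then (3) also implies $f_j(x^N)\ge-\varepsilon$ for all $j$. This proves the second statement. ∎

The next observation supplies stationary points. Put $V(x)=\max(0,-f_1(x),\dots,-f_m(x))$.

**Lemma 2:** *Every minimizer $x^*$ of $\Phi+\Lambda V$ over $S$ is $\Lambda$-stationary.*

**Proof:** In $\Phi+\Lambda V$, replace $f$ and the $f_j$ by their linear approximations $\ell$ and $\ell_j$ at $x^*$. The result is the convex function

$$\Psi(x)=\max_{\lambda\in\Sigma}\Big(I(x\|q)-\ell(x)-\sum_j\lambda_j\ell_j(x)\Big).$$

It differs from $\Phi+\Lambda V$ by $O(\|x-x^*\|_1^2)$. Hence, for $z\in S$ and small $s>0$,

$$\Psi(x^*)\le\Psi(x^*+s(z-x^*))+O(s^2)\le\Psi(x^*)+s(\Psi(z)-\Psi(x^*))+O(s^2).$$

So $x^*$ minimizes $\Psi$ on $S$. By the minimax theorem there is a $\lambda\in\Sigma$ for which $x^*$ minimizes the expression under the maximum. This says that $x^*=T(\nabla h_\lambda(x^*))$. ∎

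For $D=\Delta$, a slower growth of the sample gives the asymptotically best exponent.

**Theorem 2:** *Let $S=\Delta$, $m=0$ and $\beta\ge2$. There are sample sizes, depending only on $\beta$ and $\varepsilon$, for which the best output of independent runs is an $\varepsilon$-solution with probability at least $1/2$ after at most*

$$C_\beta\,\varepsilon^{-\beta^2/2-C\beta^{3/2}}$$

*evaluations of $f$ and $\nabla f$.*

**Proof:** The fluctuation term in Lemma 1(c) already has the right constant. The bias in Lemma 1(b) is too large, and we reduce its cost by moving the guide slightly away from the minimizer.

*Step 1 (Normalization):* Let $x^*$ be a global minimizer. By Lemma 2, $x^*=T(\nabla f(x^*))$. Replace $q$ by $x^*$, and subtract from $f$ its linear approximation at $x^*$. This changes $\Phi$ by a constant and leaves the runs unchanged. So in the analysis we may assume

$$f(q)=0,\qquad\nabla f(q)=0,\qquad f(y)\le I(y\|q)\quad(y\in\Delta).$$

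Then $\|\nabla f\|_\infty\le2\beta$ on $\Delta$, so $e^{-4\beta}\le x_i^t/q_i\le e^{4\beta}$ for all $i$ and $t$.

Put $a=\lceil\sqrt\beta\rceil$, $\eta=1/(4(a+1))$ and $k_{t+1}=k_t+\lceil k_t/a\rceil$ for $t\geq1$. The first size $k_1\ge a$ is chosen below and depends only on $\beta$. The numbers $\alpha_t=1-k_{t-1}/k_t$ satisfy $\alpha_t\ge1/(a+1)=4\eta$.

*Step 2 (Construction of the guide):* We choose $z^1,z^2,\dots$ successively. Write

$$y^0=q,\qquad y^t=\mathbb E_{\mathbb Q}Y^t=(1-\alpha_t)y^{t-1}+\alpha_tz^t,$$

and put $g^t=\mathbb E_{\mathbb Q}\nabla f(Y^t)$ and $v_i^t=(a+1)\log(y_i^t/q_i)$. We shall obtain, for all $t\ge1$,

$$(8)\qquad I(y^t\|q)\le\frac{4\beta}{ak_t},\qquad\max_i\Big|\log\frac{y_i^t}{q_i}\Big|\le\eta,\qquad[g^t-v^t]\le\frac{2\beta}{k_t}.$$

Suppose that $z^1,\dots,z^{t-1}$ are chosen, and write $k=k_t$, $\alpha=\alpha_t$. For $z\in\Delta$ let $y(z)=(1-\alpha)y^{t-1}+\alpha z$. Let $\psi(z)$ be the expectation of $f(Y^t)$ when batch $t$ is drawn from $z$. Choose $z^t$ to maximize

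$$J(z)=\psi(z)-(a+1)I(y(z)\|q).$$

By the middle bound of (8) at $t-1$, which is trivial for $y^0$,

$$(9)\qquad(1-\alpha)y_i^{t-1}\le e^{-3\eta}q_i.$$

Hence $y(z)=q$ for some $z\in\Delta$, and Lemma 1(a) gives $J(z^t)\ge-2\beta/k$. The same lemma and the inequality $f\le I(\cdot\|q)$ give $J(z^t)\le2\beta/k-aI(y^t\|q)$. This proves the first bound in (8).

The function $\psi$ is a homogeneous polynomial of degree $\alpha k$ in $z$. If $l$ denotes the last index of batch $t$, then

$$\partial_i\psi(z^t)=\alpha k\,\mathbb E_{\mathbb Q}f\big(Y^t+(e_i-e_l)/k\big)=\alpha(g_i^t+r_i+c).$$

Here $|r_i|\le2\beta/k$ by smoothness, and $c$ does not depend on $i$. All $y_i^t$ are positive, because $-s\log s$ has infinite slope at $0$. The optimality conditions for $z^t$ therefore give a number $\mu$ such that

$$y_i^t=\max\big(w_i,\ (1-\alpha)y_i^{t-1}\big),\qquad w_i=q_i\exp\frac{g_i^t+r_i-\mu}{a+1}.$$

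By Lemma 1(b), Pinsker's inequality and the first bound in (8),

$$[g^t+r]\le\beta\|y^t-q\|_1+8\beta/\sqrt k+2\beta/k\le C_\beta/\sqrt k.$$

Choose $k_1$ so large that this forces the numbers $\log(w_i/q_i)$ to differ from each other by at most $\eta$.

Some $i$ has $y_i^t\ge q_i$, and then $w_i\ge q_i$ by (9). Some $i$ has $w_i\le q_i$, since $\sum w_i\le1$. Hence $|\log(w_i/q_i)|\le\eta$ for all $i$. Now (9) shows that $y^t=w$, which proves the other two bounds in (8).

*Step 3 (Cost of one batch):* Write $\|u\|_q^2=\sum q_iu_i^2$. For a fixed $z\in\Delta$, put $\zeta_i=z_i/q_i-1$. Jensen's inequality and Lemma 1(c) give

$$\mathbb E_{\mathbb Q}I(z\|x^t)\le\frac{\beta^2}{2k_t}+I(z\|q)-\langle g^t,z\rangle+\log\sum_iq_ie^{g_i^t}.$$

Replacing $g^t$ by $v^t$ changes the right side by at most $4\beta/k_t$. Since $|v_i^t|\le1/4$, we have $\log\sum q_ie^{v_i^t}\le\langle v^t,q\rangle+\|v^t\|_q^2$. Also $I(z\|q)\le\|\zeta\|_q^2$ and $\langle v^t,q-z\rangle\le\|v^t\|_q\|\zeta\|_q$. Therefore

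$$\mathbb E_{\mathbb Q}I(z\|x^t)\le\frac{\beta^2/2+4\beta}{k_t}+\frac32\big(\|v^t\|_q^2+\|\zeta\|_q^2\big).$$

The ratios $y_i^t/q_i$ lie in $[1/2,3/2]$. Thus

$$\|y^t/q-1\|_q^2\le3I(y^t\|q)\le12\beta/(ak_t),$$

and $\|v^t\|_q^2\le Ca\beta/k_t$. For $z=z^{t+1}$ we have

$$\alpha_{t+1}\zeta=(y^{t+1}/q-1)-(1-\alpha_{t+1})(y^t/q-1),$$

so $\|\zeta\|_q^2\le Ca\beta/k_t$ as well. Consequently, both for $z=z^{t+1}$ and for $z=q$,

$$(10)\qquad\mathbb E_{\mathbb Q}I(z\|x^t)\le\frac{\beta^2/2+Ca\beta}{k_t}.$$

*Step 4 (Summation):* The first term of (4) is at most $k_1(1+4\beta)$. The ratios $\theta=k_{t+1}/k_t$ satisfy $\theta-1\le\theta\log\theta\le(1+2/a)\log\theta$. Hence (4) and (10) give

$$I(\mathbb Q\|\mathbb P)\le C_\beta+(\beta^2/2+C\beta^{3/2})\log k_N.$$

For $0<s\le e^{4\beta}$, a comparison of second derivatives shows that $s\log s-s+1\le e^{4\beta}(s-1-\log s)$. Together with smoothness and Pinsker's inequality, this gives

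$$0\le\Phi(x^N)\le(1+\beta)I(x^N\|q)\le(1+\beta)e^{4\beta}I(q\|x^N).$$

So $\mathbb E_{\mathbb Q}\Phi(x^N)\le C_\beta/k_N$ by (10). Stop at the first $N$ for which this bound is at most $\varepsilon/\beta$. Then $k_N\le C_\beta/\varepsilon$, and the event $\Phi(x^N)\le\varepsilon$ has $\mathbb Q$-probability at least $1-1/\beta$.

By (5), its $\mathbb P$-probability is at least $C_\beta^{-1}\varepsilon^{\beta^2/2+C\beta^{3/2}}$. A run takes at most $C_\beta\log(2/\varepsilon)$ evaluations. Repeating it and enlarging $C$ proves the theorem. ∎

**Theorem 3:** *Let $p\equiv3\pmod4$ be a prime with $p+2\le\beta$. Let $n=p^2(p+1)$, let $q$ be uniform, and let $D=\Delta$. Suppose that a randomized algorithm accesses $f$ only by evaluating it and any of its derivatives at no more than $R$ points. If it returns an $\varepsilon$-solution with probability at least $1/2$ for every infinitely differentiable $\beta$-smooth $f$, then*

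$$R\ge c_p\,\varepsilon^{-(p^2+p-1)/2}-1,\qquad c_p>0.$$

By the prime number theorem for progressions, one can take $p=(1-o(1))\beta$. So by Theorems 2 and 3, the best exponent of $1/\varepsilon$ that is valid for all $n$ is $(1/2+o(1))\beta^2$.

**Proof:** We make $\Phi$ constant and minimal on a disk of dimension $d=p^2+p-1$, and then hide a small well in this disk.

*Step 1 (A matrix with small entries):* We adapt the construction of Steiner frames [16]. The affine plane over $\mathbb F_p$ has $p^2$ points and $p^2+p$ lines. Each point lies on $p+1$ lines, each line has $p$ points, and two points share exactly one line. There is a Hadamard matrix of order $p+1$ [17].

Work in $\mathbb R^{p^2+p}$, with coordinates indexed by lines. For each point, the Hadamard matrix gives $p+1$ orthonormal vectors, supported on the lines through that point, with non-zero entries $\pm(p+1)^{-1/2}$. Let $U$ have these $n$ vectors as its columns. Then $UU^\top=p\,\mathrm{Id}$, and the entries of $U^\top U-\mathrm{Id}$ are $0$ or $\pm1/(p+1)$. Put

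$$A=\frac n{p-1}(U^\top U-\mathrm{Id}).$$

The largest eigenvalue of $A$ is $n$, with multiplicity $p^2+p$, and $|A_{il}|\le p^2/(p-1)\le p+3/2$.

*Step 2 (A flat minimum):* Write $v=x-q$. For $x$ near $q$ in $\mathbb R^n$, put

$$G(x)=\sum_i\big(x_i\log(x_i/q_i)-x_i+q_i\big)-\tfrac12v^\top(n\,\mathrm{Id}-A)v.$$

Then $G(q)=0$, $\nabla G(q)=0$ and $\nabla^2G(q)=A$.

Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\rho>0$ let $\chi=\theta(\log\|v\|_2/\log\rho)$, with $\chi=1$ at $v=0$. Thus $\chi=1$ for $\|v\|_2\le\rho^2$ and $\chi=0$ for $\|v\|_2\ge\rho$. Its derivatives of order $s=1,2$ are $O(\|v\|_2^{-s}/|\log\rho|)$.

It follows that $F=\chi G$, extended by zero, has Hessian $\chi A+o(1)$ uniformly as $\rho\to0$. Fix $\rho<1/n$ so small that all second partial derivatives of $F$ are bounded by $p+7/4$. On $\Delta$,

$$I(x\|q)-F(x)=(1-\chi)I(x\|q)+\tfrac12\chi\,v^\top(n\,\mathrm{Id}-A)v\ge0.$$

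Equality holds when $Av=nv$, $\sum v_i=0$ and $\|v\|_2\le\rho^2$. These points include a $d$-dimensional disk of radius $\rho^2$.

*Step 3 (Hidden wells):* Fix a smooth $b\ge0$ supported in the open unit ball of $\mathbb R^n$, with $b(0)>0$ and second partial derivatives bounded by $1/4$. Define $r$ by $r^2b(0)=2\varepsilon$. The disk contains $M\ge(\rho^2/2r)^d$ centers $c$ whose open $r$-balls are disjoint. Each function

$$F_c(x)=F(x)+r^2b((x-c)/r)$$

is $\beta$-smooth. For $f=F_c$ the minimum of $\Phi$ is at most $-2\varepsilon$, so every $\varepsilon$-solution lies in the ball about $c$.

Fix the random choices of the algorithm and apply it to $F$. Its queries and its output meet at most $R+1$ balls. For every other $c$ it behaves identically on $F_c$, and fails. Averaging over $c$ and over the random choices gives $(R+1)/M\ge1/2$. ∎

## 3. Comments

1. For $m=0$, the conditional mean of $Y^t$ is $y(\alpha)=(1-\alpha)y+\alpha x$, where $y=Y^{t-1}$, $x=T(\nabla f(y))$ and $\alpha=1-k_{t-1}/k_t$. This has the form of the relaxed transformation in [3, Theorem 2], with the I-projection in place of the rational Baum-Eagon projection. For $y\in S$ and $0\le\alpha\le1$, convexity, (2) and Pinsker's inequality give
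$$\Phi(y(\alpha))\le\Phi(y)-\alpha(1-\alpha\beta)I(y\|x).$$
So the noiseless step is a growth transformation for $-\Phi$ when $\alpha\le1/\beta$. The sampled steps need not be monotone.

2. For $S=\Delta$, a step needs one gradient of $h_\lambda$, one batch of indices and $O(n)$ further arithmetic operations and exponentials. No Hessian is formed.

3. The law of a run does not depend on $x^*$. Theorem 1 therefore implies that any set of $\Lambda$-stationary points at mutual $\ell_1$-distances greater than $2\varepsilon$ has at most $(2B/\varepsilon)^{C(B^2+m)}$ elements.

4. Any number of convex constraints, such as prescribed marginals, may be put into $S$. They affect the cost of a projection, but they are not counted in $m$ or $\Lambda$.

5. The constants are large, and we have made no numerical experiments. The results describe the complexity of the problem. They do not show that the method is practical for large $\beta$.

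## 4. Variations

The schemes in [1-3] are deterministic, so it is natural to ask whether the sampling can be removed. It cannot, even for quadratic functions.

**Theorem 4:** *Let $q$ be uniform, $D=\Delta$ and $\varepsilon<1/2$. A deterministic algorithm that uses values and gradients of $f$, and finds an $\varepsilon$-solution for every 8-smooth quadratic $f$, needs more than $n/2-2$ evaluations in the worst case.*

**Proof:** Suppose that it makes at most $n/2-2$ evaluations on $f=0$. Consider the vectors $a\in[-1,1]^n$ that are orthogonal to $q$, to all queried points and to the output. They form a non-empty polytope, cut from the cube by at most $n/2$ equations. A vertex $a$ of this polytope has at least $n/2$ entries $\pm1$, so $\sigma=\sum q_ia_i^2\ge1/2$.

The function $f(x)=4\langle a,x\rangle^2$ is 8-smooth and gives the same answers as $f=0$. The algorithm thus returns the same point, and $\Phi\ge0$ there. But at $x_i=q_i(1+a_i)$ we have $\Phi\le\sigma-4\sigma^2\le-1/2$. ∎

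**Remarks:** The divergence term cannot be removed either. Consider maximizing the 2-smooth function $\max(0,x_i-1/2)^2$, where $i$ is unknown. A point of $\Delta$ has at most one coordinate above $1/2$. By the averaging argument of Theorem 3, an error below $1/4$ with probability $1/2$ requires at least $n/2-1$ evaluations of the function and its gradient.

## 5. Application to Minimum Information Discrimination

We return to the problem in [3], where $f=0$ and the $f_j$ are linear or quadratic. After scaling, each such constraint can be written on $\Delta$ as $\frac12x^\top A_jx\ge b_j$, with $A_j$ symmetric and its entries in $[-1,1]$. It then has the normalization of Section 1. For $S=\Delta$ the update is

$$x_i^t\ \propto\ q_i\exp\Big(\sum_j\lambda_j(A_jY^t)_i\Big).$$

Training on a sphere $\sum(x_i-\tilde q_i)^2=\text{const}$ about observed frequencies $\tilde q$, which [3] leaves for later work, is covered with $m=2$.

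The assumption on multipliers in Theorem 1 holds for most constraint levels. It can also be dropped, at the price of a worse dependence on $\varepsilon$.

**Theorem 5:** *Let $f=0$, let the $f_j$ be any constraints normalized as in Section 1, and let $K\ge\min_DI(x\|q)$.*

*(a) Fix $\Lambda>0$ and put $B=1+\Lambda$. For all $\delta\ge0$ outside a set of Lebesgue measure at most $K/\Lambda$, the problem with constraints $f_j\ge-\delta$ has a $\Lambda$-stationary global minimizer. An $\varepsilon$-solution of it is then found with probability at least $1/2$ in $(2B/\varepsilon)^{O(B^2+m)}$ evaluations and projections.*

*(b) With no further assumption, a $2\varepsilon$-solution of (1) is found with probability at least $1/2$ in $(2B/\varepsilon)^{O(B^2+m)}$ evaluations and projections, where now $B=1+K/\varepsilon$.*

**Proof:** (a) For $\delta\ge0$ put

$$W(\delta)=\min_{x\in S}\big(I(x\|q)+\Lambda\max(0,V(x)-\delta)\big).$$

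This function is non-increasing and Lipschitz, with values in $[0,K]$. If $W'(\delta)$ exists and some minimizer has $V(x)>\delta$, then $W'(\delta)\le-\Lambda$. So outside a set of measure at most $K/\Lambda$, every minimizer satisfies $V\le\delta$. Such a point is a global minimizer under the constraints $f_j+\delta\ge0$. It is $\Lambda$-stationary by Lemma 2, and Theorem 1 applies.

(b) Take $\Lambda=K/\varepsilon$, where we may assume $K>0$. A minimizer $x^*$ of $I(\cdot\|q)+\Lambda V$ over $S$ satisfies $I(x^*\|q)\le\min_DI(\cdot\|q)$ and $V(x^*)\le\varepsilon$. It is $\Lambda$-stationary by Lemma 2. Any output that satisfies (3) is then a $2\varepsilon$-solution. It remains to select among the runs as in Theorem 1, with tolerance $2\varepsilon$. ∎

**Remarks:** Some restriction is needed for a polynomial bound. If $A$ is the adjacency matrix of a graph with clique number $\omega$, then $\max_\Delta x^\top Ax=1-1/\omega$ [18]. For $2\le s\le n$, a point that meets the constraint $\frac12x^\top Ax\ge\frac12(1-1/s)$ within $1/(2n^2)$ therefore certifies that $\omega\ge s$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm solves all problems with one quadratic constraint in time polynomial in $n$ and $1/\varepsilon$.

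## 6. Summary

A sampled gradient iteration with restarts finds approximate global minimizers of the I-divergence plus an arbitrary $\beta$-smooth term. For fixed $\beta$, the number of evaluations is polynomial in $1/\varepsilon$ and independent of the number of variables. On the simplex the optimal exponent is asymptotic to $\beta^2/2$, and randomization is necessary for methods that use values and gradients. A polynomial, dimension-free bound also holds under a fixed number of normalized smooth non-convex constraints, met within $\varepsilon$, when the Lagrange multipliers of a global minimizer are bounded.
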